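# EXACT TRANSFORMATION OF MIXED POISSON-GAUSSIAN NOISE INTO POISSON NOISE FOR IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Images with mixed Poisson-Gaussian noise are often restored by transforming the data and treating the result as purely Gaussian or purely Poisson. The transformations in use are approximate. We prove that an exact one exists. Let $f=\mathrm{Poisson}(z)+\mathcal N(0,\sigma^2)$, with unit gain and known $\sigma>0$. For $0<\eta<1$ and $b\ge5(\sigma+2)^2\eta/(1-\eta)$, we add an explicit random dither to $f$, round, and draw one binomial variable. The output has exactly the law $\mathrm{Poisson}(\eta z+b)$ for every $z\ge0$. Guarantees for Poisson restoration with a known background therefore transfer to mixed noise with no error term, at any image size. We also prove that no randomized transformation yields a nonconstant Gaussian family or a Poisson family with a non-affine mean, and that $\eta=1$ is impossible. For $\sigma\ge1$, our background is optimal up to an absolute constant. As $\sigma\to0$, we find the least background to first order in a regime where $b$ and $1-\eta$ are both exponentially small.

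*Mathematics subject classification:* 62B15, 68U10, 94A08.

*Key words:* Image restoration, Mixed Poisson-Gaussian noise, Shifted Poisson model, Comparison of experiments, Moment problem.

## 1. Introduction

A digital sensor counts photons and then reads the count through noisy electronics. The resulting Poisson-Gaussian likelihood is an infinite series at every pixel, which makes the data fidelity term the main difficulty in restoration. Two kinds of methods have been developed to deal with it.

Methods of the first kind replace the mixed noise by a single noise, so that existing Gaussian or Poisson solvers can be used. They include the generalized Anscombe transform [1, 14, 15], the reweighted $L^2$ model [17], and the shifted Poisson model [5, 8, 18]. A learned transformation was recently proposed in [22]. Methods of the second kind work with the mixed distribution. Chouzenoux *et al.* [7] minimized the exact negative log-likelihood, truncating the series in computations. The total variation infimal convolution (TV-IC) model [4, 11] replaces the series by a minimization over the count. Zhang *et al.* [21] and Chen *et al.* [6] solved it by splitting algorithms with a bilinear constraint.

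The starting point of this paper is the assessment in [6] that the first kind of method is convenient but has an inaccurate data fidelity. We ask whether the inaccuracy is unavoidable. In statistical language, the question is whether the mixed experiment dominates a single-noise experiment in the sense of Blackwell [2].

The closest results that we know are approximate. Brown *et al.* [3, Theorem 4] showed that a dithered square root of a Poisson variable with mean $z$ has squared Hellinger distance $(7+o(1))/(96z)$ from a Gaussian. Such an error is small only at high intensity, and it accumulates over the pixels. Teh and Polyanskiy [20] compared total variation distances at the outputs of Poisson and Gaussian channels. Lou, Bresler and Pananjady [12] pointed out how few exact comparisons of experiments are known, and gave some new ones for location models. In [13], they transformed a Gaussian observation into various target models with total variation error $\epsilon$, at a cost in signal-to-noise ratio that is polylogarithmic in $1/\epsilon$. To our knowledge, no exact transformation of mixed Poisson-Gaussian noise into an informative single noise has been given.

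For the standard model with unit gain and known $\sigma>0$, we prove the following.

1. **Existence (Theorem 3.1).** For every $0<\eta<1$ and $b\ge5(\sigma+2)^2\eta/(1-\eta)$, a pixelwise randomized algorithm turns the data into exact $\mathrm{Poisson}(\eta z+b)$ data. It needs no information about the intensity $z\ge0$.
2. **Uniqueness of the model (Theorem 4.1).** Among all Gaussian and Poisson families that depend on $z$, only shifted Poisson families with $\eta<1$ can be obtained exactly.
3. **The necessary background (Theorems 4.2 and 4.3).** For $\sigma\ge1$, the least possible $b$ is of order $\sigma^2\eta/(1-\eta)$, uniformly in $\eta$. As $\sigma\to0$, if $\eta$ is the single-photon detection probability of a fixed threshold in $(0,1)$, the least $b$ is asymptotic to the false alarm probability of that threshold.

Thus read noise can be exchanged exactly for a dark count and a loss of quantum efficiency.

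Section 2 recalls the noise model and defines exact transformations. Section 3 presents the algorithm and proves its exactness. Section 4 studies the optimality of the model and of its parameters, and Section 5 concludes the paper.

## 2. Review of the Noise Model and the Transformation Approach

### 2.1. Review of the noise model

Let $u$ be the ideal image and $H$ a blur operator with $Hu\ge0$. The pixels of the observed image are independent. At a pixel with intensity $z=(Hu)_i$, we observe the real number

$$f=N+\sigma Z,\qquad N\sim\mathrm{Poisson}(z),\quad Z\sim\mathcal N(0,1),\tag{2.1}$$

where $N$ and $Z$ are independent and $\sigma>0$ is known. A known gain and offset can be removed by rescaling. We write $\varphi_\sigma$ for the density of $\sigma Z$, and $\Phi$ for the distribution function of $Z$, extended to an entire function. The density of $f$ is

$$h_z(f)=\sum_{n\ge0}\frac{e^{-z}z^n}{n!}\varphi_\sigma(f-n).\tag{2.2}$$

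### 2.2. Review of the transformation approach

The generalized Anscombe model treats a square root of the shifted data as Gaussian with constant variance. The reweighted $L^2$ model treats $f$ as $\mathcal N(z,z+\sigma^2)$. The shifted Poisson model treats $f+\sigma^2$ as $\mathrm{Poisson}(z+\sigma^2)$.

We allow randomization. A *transformation* is a Markov kernel $K$ that produces an output $Y$ from $f$. It may depend on $\sigma$, but not on $z$.

**Definition 2.1.** A pair $(\eta,b)$ with $\eta>0$ and $b\ge0$ is *admissible* if some transformation gives $Y\sim\mathrm{Poisson}(\eta z+b)$ for every $z\ge0$. For given $\sigma$ and $\eta$, the infimum of the admissible $b$ is denoted by $b_*(\sigma,\eta)$.

For $\eta<1$, we use throughout the notation

$$a=\frac b\eta,\qquad\beta=(1-\eta)a=\frac{1-\eta}{\eta}\,b.\tag{2.3}$$

## 3. Main Algorithm and Exactness Analysis

It is natural to look for a dither that turns $\sigma Z$ into a Poisson variable $A$ after rounding. This is impossible, because $\sigma Z$ is unbounded below. We aim instead at $A-D$, where $D$ is geometric. Such a variable has an exponential left tail, and $D$ can afterwards be absorbed exactly into a binomial thinning.

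### 3.1. Exact Poissonization algorithm

Fix $0<\eta<1$ and $b>0$. Set

$$\tau=\sigma^2+\frac25,\qquad\lambda_0=5\tau\ge2,\qquad\ell_0=\ln\frac{\lambda_0}{a},$$

and define

$$G(\zeta)=\frac{\zeta}{1-e^{-\zeta}}\exp\Big(a(e^\zeta-1)-\frac{\sigma^2\zeta^2}{2}\Big).$$

This function is holomorphic and zero-free for $|\operatorname{Im}\zeta|<2\pi$, and positive on the real axis. Let $g=\ln G$. For real $\ell\ge\ell_0$, put $\lambda_\ell=ae^\ell$ and $x_\ell=g'(\ell)$. The symbols $\lambda_0$ and $x_0$ always refer to $\ell=\ell_0$. Define the real functions

$$p_\ell(x)=\frac1{2\pi}\int_{-\pi}^{\pi}G(\ell+i\theta)\,e^{-x(\ell+i\theta)}\,d\theta,\tag{3.1}$$

$$\nu_\ell(x)=-\frac1\pi\frac{d}{dx}\operatorname{Im}\left[\frac{G(\zeta)}{\zeta}\,e^{-x\zeta}\,\Phi\Big(\frac{x-x_\ell+i\pi\sigma^2}{\sqrt{2\tau}}\Big)\right],\qquad\zeta=\ell+i\pi,\tag{3.2}$$

and

$$p(x)=p_{\ell_0}(x)+\int_{\ell_0}^\infty\nu_\ell(x)\,d\ell,\qquad m(x)=\sum_{d=0}^\infty\eta(1-\eta)^d\,p(x+d).\tag{3.3}$$

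We will show that $m$ is a probability density when $\beta\ge5(\sigma+2)^2$. It depends only on $(\sigma,\eta,b)$.

> **Algorithm 3.1: Exact Poissonization of Mixed Poisson-Gaussian Data.**
>
> **Input:** The image $f$, the noise level $\sigma$, $0<\eta<1$, and $b\ge5(\sigma+2)^2\eta/(1-\eta)$.
>
> Independently at each pixel $i$:
>
> 1. Draw $\xi_i$ from the density $m$ in (3.3).
> 2. Set $M_i=\lfloor f_i+\xi_i\rfloor$.
> 3. If $M_i\le0$, set $y_i=0$. Otherwise, set $y_i=1+\mathrm{Binomial}(M_i-1,\eta)$.
>
> **Output:** The image $y$.

### 3.2. Exactness analysis of the algorithm

Let $A\sim\mathrm{Poisson}(a)$, and let $D$ be independent of $A$ with $P(D=d)=\eta(1-\eta)^d$ for $d\ge0$. The proof has three steps.

Step 1. The output is exactly Poisson if the rounding error $M-N$ has the law of $A-D$.

Step 2. The function $p$ is a signed dither whose rounding error has the law of $A$, and $p$ is positive on $[x_0,\infty)$.

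Step 3. The geometric average in (3.3) removes the negative part of $p$.

**Lemma 3.1.** *Let $M$ be an integer random variable such that $M-N$ is independent of $N$ and has the law of $A-D$. Let $Y=0$ if $M\le0$, and $Y=1+\mathrm{Binomial}(M-1,\eta)$ otherwise. Then $Y\sim\mathrm{Poisson}(\eta z+b)$.*

*Proof.* Take a sequence of independent trials with success probability $\eta$, independent of $S=N+A\sim\mathrm{Poisson}(z+a)$. Realize $D$ as the number of failures before the first success. Then $S-D$ has the law of $M$.

If $S-D\le0$, the first $S$ trials contain no success. Otherwise, they contain the first success and $S-D-1$ later trials, which are independent of $(S,D)$. Hence $Y$ has the law of the number of successes among the first $S$ trials. This law is $\mathrm{Poisson}(\eta(z+a))$. □

For a function $h$ on $\mathbb R$, define

$$\mathcal Rh(j)=\int_j^{j+1}(h*\varphi_\sigma)(x)\,dx,\qquad j\in\mathbb Z.$$

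If $h$ is the density of an independent variable $\xi$, then $\mathcal Rh(j)=P(\lfloor\xi+\sigma Z\rfloor=j)$.

Inverting the Gaussian convolution to obtain a signed kernel is also the first step in [13]. Here the equation is imposed only at the integers, so $\mathcal R$ has a large null space, and we use it to correct the sign without any error. The null functions (3.2) are localized versions of the oscillating functions in Stieltjes' example of an indeterminate moment problem [19].

**Lemma 3.2.** *The function $p$ is continuous, and $\mathcal Rp(j)=P(A=j)$ for every $j\in\mathbb Z$.*

*Proof.* The operator $\mathcal R$ maps $e^{-x\zeta}$ to $e^{\sigma^2\zeta^2/2}e^{-j\zeta}(1-e^{-\zeta})/\zeta$. By Cauchy's coefficient formula,

$$\mathcal Rp_\ell(j)=\frac1{2\pi}\int_{-\pi}^\pi\exp\big(a(e^{\ell+i\theta}-1)-j(\ell+i\theta)\big)\,d\theta=P(A=j).$$

For $s>0$ and real $\zeta,c$, completing the square gives

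$$\mathbb E\Big[e^{-(x+\sigma Z)\zeta}\,\Phi\Big(\frac{x+\sigma Z+c}{s}\Big)\Big]=e^{-x\zeta+\sigma^2\zeta^2/2}\,\Phi\Big(\frac{x+c-\sigma^2\zeta}{\sqrt{s^2+\sigma^2}}\Big).$$

Since $\Phi$ is bounded on horizontal strips, this extends analytically to complex $\zeta$ and $c$.

Take $\zeta=\ell+i\pi$, $c=-x_\ell+i\pi\sigma^2$ and $s=\sqrt{2\tau}$. Then $c-\sigma^2\zeta$ is real, and so is

$$\frac{G(\zeta)}{\zeta}e^{\sigma^2\zeta^2/2}=\frac{e^{-\lambda_\ell-a}}{1+e^{-\ell}}.$$

Moreover, $e^{-x\zeta}$ is real for integer $x$. Hence the convolution of $\varphi_\sigma$ with the imaginary part in (3.2) vanishes on $\mathbb Z$. Integrating its derivative over $[j,j+1]$ gives $\mathcal R\nu_\ell(j)=0$.

Finally,

$$|\nu_\ell(x)|\le C(1+|\ell|)\exp(-ae^\ell-\sigma^2\ell^2/2-x\ell),$$

with $C$ independent of $\ell$ and $x$. This bound gives the continuity of $p$ and allows us to apply $\mathcal R$ under the integral in (3.3). □

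We next collect some estimates for $g$. The product formula for the hyperbolic sine gives

$$g''(\zeta)=ae^\zeta-\sigma^2+\sum_{k\ne0}(\zeta-2\pi ik)^{-2}.$$

For $|\operatorname{Im}\zeta|\le\pi$, the sum has modulus at most $2\sum_{k\ge1}((2k-1)\pi)^{-2}=1/4$. Thus $|g''(\zeta)-ae^\zeta|\le\tau$ in this strip. For $\ell\ge\ell_0$ and $|\theta|\le\pi$, Taylor's formula yields

$$g(\ell+i\theta)=g(\ell)+i\theta x_\ell+\lambda_\ell(e^{i\theta}-1-i\theta)+\rho,\qquad|\rho|\le\frac{\tau\theta^2}2\le\frac{\lambda_\ell\theta^2}{10}.\tag{3.4}$$

We also have $g''(\ell)\ge\frac45\lambda_\ell\ge4\tau$. Hence $x_\ell$ increases from $x_0$ to infinity, and $|x_\ell-x_{\ell'}|\ge\frac45|\lambda_\ell-\lambda_{\ell'}|$.

Let $\ell(x)$ minimize $g(\ell)-x\ell$ over $\ell\ge\ell_0$. Then $x_{\ell(x)}=x$ for $x\ge x_0$, and $\ell(x)=\ell_0$ for $x\le x_0$. Define

$$E(x)=\lambda_{\ell(x)}^{-1/2}\,e^{g(\ell(x))-x\ell(x)}.$$

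By strong convexity, $g(\ell)-x\ell$ exceeds its minimum by at most $(x-x_\ell)^2/(8\tau)$. In addition,

$$\frac12\ln\frac{\lambda_{\ell(x)}}{\lambda_\ell}\le\frac{(\lambda_{\ell(x)}-\lambda_\ell)_+}{2\lambda_\ell}\le\frac{|x-x_\ell|}{8\tau}.$$

Therefore, for all $x\in\mathbb R$ and $\ell\ge\ell_0$,

$$\lambda_\ell^{-1/2}e^{g(\ell)-x\ell}\le E(x)\exp\Big(\frac{(x-x_\ell)^2+|x-x_\ell|}{8\tau}\Big).\tag{3.5}$$

**Lemma 3.3.** *We have $|p(x)|\le E(x)$ for all $x$, and $p(x)\ge E(x)/12$ for $x\ge x_0$.*

*Proof.* We first compare $p(x)$ with $p_{\ell(x)}(x)$. The integrand in (3.1) is holomorphic, so

$$\partial_\ell p_\ell(x)=\frac1\pi\operatorname{Im}\big[G(\zeta)e^{-x\zeta}\big],\qquad\zeta=\ell+i\pi.$$

It follows that

$$p(x)-p_{\ell(x)}(x)=\int_{\ell_0}^\infty r_\ell(x)\,d\ell,\qquad r_\ell(x)=\nu_\ell(x)-\mathbf 1_{\{x\ge x_\ell\}}\,\partial_\ell p_\ell(x).$$

With $w=(x-x_\ell+i\pi\sigma^2)/\sqrt{2\tau}$, we have

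$$r_\ell(x)=\frac1\pi\operatorname{Im}\Big[G(\zeta)e^{-x\zeta}\Big(\Phi(w)-\mathbf 1_{\{\operatorname{Re}w\ge0\}}-\frac{\Phi'(w)}{\zeta\sqrt{2\tau}}\Big)\Big].$$

The identity

$$\Phi(-w)=1-\Phi(w)=\frac{e^{-w^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-wt-t^2/2}\,dt$$

shows that $|\Phi(w)-\mathbf 1_{\{\operatorname{Re}w\ge0\}}|\le\frac12|e^{-w^2/2}|$. Since $|\zeta|\ge\pi$ and $2\tau\ge4/5$, the term containing $\Phi'$ has modulus at most $0.15\,|e^{-w^2/2}|$. By (3.4) and $\sigma^2\le\tau$,

$$|G(\zeta)|\le e^{g(\ell)-2\lambda_\ell+\pi^2\tau/2},\qquad|e^{-w^2/2}|\le\exp\Big(\frac{\pi^2\tau}4-\frac{(x-x_\ell)^2}{4\tau}\Big).$$

Using $3\pi^2\tau/4\le3\lambda_0/2$ and (3.5), we obtain

$$
\begin{aligned}
|r_\ell(x)|&\le0.21\,E(x)\sqrt{\lambda_\ell}\,\exp\Big(-2\lambda_\ell+\frac32\lambda_0+\frac{|x-x_\ell|-(x-x_\ell)^2}{8\tau}\Big)\\
&\le0.23\,E(x)\sqrt{\lambda_\ell}\,e^{-2\lambda_\ell+3\lambda_0/2},
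\end{aligned}
$$

because the last fraction is at most $1/(32\tau)\le5/64$. Since $d\ell=d\lambda_\ell/\lambda_\ell$ and $\lambda_0\ge2$,

$$|p(x)-p_{\ell(x)}(x)|\le0.23\,\frac{e^{-\lambda_0/2}}{2\sqrt{\lambda_0}}E(x)\le0.03\,E(x).\tag{3.6}$$

We now estimate $p_{\ell(x)}(x)$. Write $\lambda=\lambda_{\ell(x)}\ge2$. By (3.4) and the inequality $1-\cos\theta\ge\theta^2/5$ on $[-\pi,\pi]$,

$$|p_{\ell(x)}(x)|\le E(x)\frac{\sqrt\lambda}{2\pi}\int_{\mathbb R}e^{-\lambda\theta^2/10}\,d\theta=\frac{\sqrt{10}}{2\sqrt\pi}E(x)\le0.9\,E(x).$$

Together with (3.6), this proves the first assertion.

For $x\ge x_0$, formula (3.4) gives

$$\frac{p_{\ell(x)}(x)}{E(x)}=\frac{\sqrt\lambda}{2\pi}\int_{-\pi}^\pi e^{\lambda(e^{i\theta}-1-i\theta)}e^\rho\,d\theta.$$

Replacing $e^\rho$ by $1$ changes the right-hand side by at most

$$\frac{\sqrt\lambda}{2\pi}\int_{\mathbb R}e^{-\lambda\theta^2/5}\big(e^{\lambda\theta^2/10}-1\big)\,d\theta=\frac{\sqrt{10}-\sqrt5}{2\sqrt\pi}\le0.262.$$

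For the remaining integral, use Hankel's formula $1/\Gamma(\lambda+1)=(2\pi i)^{-1}\int e^tt^{-\lambda-1}dt$. Take as contour the circle $|t|=\lambda$ and the two sides of $(-\infty,-\lambda]$. The rays contribute at most $\pi^{-1}e^{-\lambda}\lambda^{-\lambda-1}$ in modulus. With Stirling's bound $\Gamma(\lambda+1)\le\sqrt{2\pi\lambda}\,(\lambda/e)^\lambda e^{1/(12\lambda)}$, we get

$$\frac{\sqrt\lambda}{2\pi}\int_{-\pi}^\pi e^{\lambda(e^{i\theta}-1-i\theta)}\,d\theta\ge\frac{e^{-1/(12\lambda)}}{\sqrt{2\pi}}-\frac{e^{-2\lambda}}{\pi\sqrt\lambda}\ge0.378.$$

Hence $p(x)/E(x)\ge0.378-0.262-0.03>1/12$. □

**Lemma 3.4.** *If $\beta\ge5(\sigma+2)^2$, then $m$ is a probability density, and $\mathcal Rm(j)=P(A-D=j)$ for every $j\in\mathbb Z$.*

*Proof.* Put $\delta=\ln(\beta/\lambda_0)=\ln(1-\eta)-\ell_0$, $r=\sqrt\tau$, and $r_0=\sqrt{2/5}$. Since $\sigma\ge r-r_0$, we have $e^\delta\ge(1+(2-r_0)/r)^2$. The function $r\ln(1+c/r)$ increases in $r$ for $c>0$. Thus

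$$\delta r\ge r_0\ln10>1.45,\qquad 1/r<1.6.\tag{3.7}$$

Let $\tilde E(t)=(1-\eta)^{x_0+t}E(x_0+t)$ and $c_0=\tilde E(0)$. The definition of $E$, and (3.5) with $\ell=\ell_0$, give

$$\tilde E(t)=c_0e^{\delta t}\quad(t\le0),\qquad\tilde E(t)\ge c_0\exp\Big(\delta t-\frac{t^2+t}{8\tau}\Big)\quad(t\ge0).\tag{3.8}$$

Moreover, $E(x)\le e^{g(\ell)-x\ell}$ for every $\ell\ge\ell_0$, so $\tilde E$ decays exponentially in both directions. By Lemma 3.3, $\sum_d(1-\eta)^d|p(x+d)|\le C(1-\eta)^{-x}$. We may therefore apply $\mathcal R$ termwise, and Lemma 3.2 yields

$$\mathcal Rm(j)=\sum_{d\ge0}\eta(1-\eta)^dP(A=j+d)=P(A-D=j).$$

It remains to show that $m\ge0$, since then $\int m=\sum_j\mathcal Rm(j)=1$. For $x\ge x_0$, every term of the series in (3.3) is positive.

Let $x<x_0$, and let $t_0\in[0,1)$ be the fractional part of $x-x_0$. In the sum $\sum_d(1-\eta)^{x+d}p(x+d)$, bound the terms to the left of $x_0$ by $p\ge-E$, and keep only the next $k$ terms. By Lemma 3.3 and (3.8), the sum is at least

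$$\frac{c_0e^{\delta t_0}}{e^\delta-1}\Big(\frac1{12}\big(e^{\delta k}-1\big)e^{-(k^2+k)/(8\tau)}-1\Big).\tag{3.9}$$

Choose $k=\lceil3r\rceil$ and write $s=k/r\in[3,4.6]$. By (3.7),

$$\delta k-\frac{k^2+k}{8\tau}\ge1.45s-\frac{s^2+1.6s}{8}=1.25s-\frac{s^2}8\ge2.625>\ln13.$$

Hence $(e^{\delta k}-1)e^{-(k^2+k)/(8\tau)}>12$, and (3.9) is positive. □

**Theorem 3.1.** *Let $\sigma>0$, $0<\eta<1$, and*

$$b\ge5(\sigma+2)^2\frac{\eta}{1-\eta}.$$

*Under the model (2.1), for every $u$ and $H$ with $Hu\ge0$, the outputs of Algorithm 3.1 are independent and satisfy*

$$y_i\sim\mathrm{Poisson}\big(\eta(Hu)_i+b\big).$$

*In particular, $(\eta,b)$ is admissible.*

*Proof.* Since $N$ is an integer, $M=N+\lfloor\xi+\sigma Z\rfloor$. The second term is independent of $N$ and has the law of $A-D$ by Lemma 3.4. Lemma 3.1 gives the law of each output. Independence holds because the pixels are processed independently. □

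### 3.3. Consequences for image restoration

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following statements hold.*

*(i) Any procedure applied to $y$ has exactly the distribution that it has for $\mathrm{Poisson}(\eta Hu+b)$ data. Its risk under any loss, bounded or not, is therefore the same, as are its test levels and coverage probabilities.*

*(ii) Up to a constant, the negative log-likelihood of $y$ is*

$$\sum_i\Big(\eta(Hu)_i-y_i\ln\big(\eta(Hu)_i+b\big)\Big).\tag{3.10}$$

*(iii) Draw $y_i'\sim\mathrm{Binomial}(y_i,1/2)$ independently, and put $y''=y-y'$. Then $y'$ and $y''$ are independent $\mathrm{Poisson}((\eta Hu+b)/2)$ images.*

*Proof.* Parts (i) and (ii) follow directly from Theorem 3.1. Part (iii) is the splitting property of the Poisson law. □

**Remark 3.1.** The fidelity (3.10) involves no series, latent count or Stirling approximation. As a function of $Hu$, its proximity operator is given by a quadratic equation at each pixel, so convex Poisson solvers such as [9] apply. It is the likelihood of $y$, however, and its regularized minimizer need not coincide with that of [7].

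Part (iii) makes data thinning [16] available for mixed noise. Indeed, $(2y''-b)/\eta$ is an unbiased observation of $Hu$ that is independent of any reconstruction computed from $y'$. It can be used to select regularization parameters without a clean image.

## 4. Optimality of the Model and the Parameters

In this section, $K$ is an arbitrary transformation, and $K_n$ denotes the law of its output given $N=n$. The impossibility results also cover transformations that use the whole image, provided that $Hu$ ranges over a box. Indeed, fixing all intensities but one and simulating the corresponding data produces a transformation of a single pixel.

### 4.1. Uniqueness of the shifted Poisson model

**Lemma 4.1.** *Let $J$ be a nondegenerate interval and $\psi:J\to\mathbb C$. Suppose that, for each integer $k\ge1$, the function $e^{\psi/k}$ agrees on $J$ with an entire function $F_k$ of exponential type. Then $\psi$ is affine.*

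*Proof.* By the identity theorem, $F_k^k=F_1$. The order of any zero of $F_1$ would be divisible by every $k$, so $F_1$ has no zeros. Hadamard's factorization theorem gives $F_1(z)=e^{cz+c'}$. Each $F_k$ is then a constant multiple of $e^{cz/k}$. Thus $\psi(z)-\psi(z')-c(z-z')$ lies in $2\pi ik\mathbb Z$ for every $k$, and must vanish. □

**Theorem 4.1.** *Let $\sigma>0$, and let $J\subset[0,\infty)$ be a nondegenerate interval.*

*(i) If $Y\sim\mathcal N(\mu(z),s(z))$ for all $z\in J$, then $\mu$ and $s$ are constant.*

*(ii) If $Y\sim\mathrm{Poisson}(\Lambda(z))$ for all $z\in J$, then $\Lambda(z)=\eta z+b$ with $0\le\eta<1$ and $b\ge0$. Moreover,*

$$\sum_{k\ge0}K_n(\{k\})\,t^k=(1-\eta+\eta t)^ne^{b(t-1)},\qquad n\ge0,\quad0\le t\le1.\tag{4.1}$$

*Proof.* For any measurable $\phi$ with $|\phi|\le1$, the function

$$F_\phi(z)=\mathbb E\,\phi(Y)=e^{-z}\sum_{n\ge0}\frac{z^n}{n!}\int\phi\,dK_n$$

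is entire and satisfies $|e^zF_\phi(z)|\le e^{|z|}$.

(i) For $\phi(y)=e^{i\omega y}$, we obtain $F_\omega=\exp(i\omega\mu-\omega^2s/2)$ on $J$. Lemma 4.1, applied to $F_\omega F_{-\omega}$ with $\omega^2=1/k$, shows that $s$ is affine. Applied to $F_\omega e^{\omega^2s/2}$ with $\omega=1/k$, it shows that $\mu$ is affine. The growth bound then gives $|1+i\omega\mu'-\omega^2s'/2|\le1$ for all real $\omega$. Hence $\mu'=s'=0$.

(ii) For $\phi(y)=t^y$ on the nonnegative integers, we obtain $F_\phi=e^{(t-1)\Lambda}$ on $J$. Lemma 4.1 with $t=1-1/k$ shows that $\Lambda(z)=\eta z+b$. Comparing the coefficients of $z^n$ in $e^zF_\phi(z)$ gives (4.1).

In particular, $K_n(\{0\})=(1-\eta)^ne^{-b}\in[0,1]$ for all $n$, so $b\ge0$ and $0\le\eta\le1$. If $\eta=1$, then $K_1(\{0\})=0<K_0(\{0\})$. This is impossible, because $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ have the same null sets. □

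Thus no version of the Anscombe or reweighted $L^2$ model can be exact. By (4.1), restricting the intensity to an interval does not enlarge the set of admissible pairs.

**Remark 4.1.** Theorem 3.1 fails for Laplace read noise. Formula (4.1) still holds in that case, and for $\eta>0$ it implies that $K_1$ is not bounded by any multiple of $K_0$. But two translates of a Laplace density have a bounded ratio.

### 4.2. Lower bound for the background

We use the notation $(x;q)_n=\prod_{j=0}^{n-1}(1-xq^j)$ for $0<q<1$, together with Euler's identity and the $q$-binomial theorem [10, Section 1.3]:

$$\sum_{j\ge0}\frac{(-t)^jq^{j(j-1)/2}}{(q;q)_j}=(t;q)_\infty\quad(t\in\mathbb C),\qquad\sum_{j\ge0}\frac{(c;q)_j}{(q;q)_j}t^j=\frac{(ct;q)_\infty}{(t;q)_\infty}\quad(|t|<1).\tag{4.2}$$

**Theorem 4.2.** *If $(\eta,b)$ is admissible, then*

$$\frac{1-\eta}{\eta}\,b\ \ge\ \sup_{k\ge1}\sum_{j=k+1}^{2k}\frac{2}{e^{j/\sigma^2}-1}\ \ge\ \sigma^2\ln4-\sqrt2\,\sigma-1.\tag{4.3}$$

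*Consequently, for all $\sigma\ge1$ and $0<\eta<1$,*

$$0.3\,\frac{\eta\sigma^2}{1-\eta}\le b_*(\sigma,\eta)\le45\,\frac{\eta\sigma^2}{1-\eta}.\tag{4.4}$$

*As $\sigma\to\infty$, the two constants can be replaced by $\ln4-o(1)$ and $5+o(1)$, uniformly in $\eta$.*

*Proof.* Let $q=e^{-1/\sigma^2}$. We compute $K_n(\{1\})$ in two ways, from (4.1) and from the kernel:

$$\frac{\eta e^{-b}}{1-\eta}(1-\eta)^n(n+\beta)=q^{n^2/2}\int e^{nf/\sigma^2}K(\{1\}\mid f)\,\varphi_\sigma(f)\,df.$$

Hence $q^{-n^2/2}(n+\beta)$ is the moment sequence of a positive measure, in the variable $e^{f/\sigma^2}/(1-\eta)$. For every finite real sequence $(c_n)$, it follows that

$$\sum_{n,j}c_nc_j\,q^{-(n+j)^2/2}(n+j+\beta)\ge0.$$

We take truncations of $c_n=(-x)^nq^{n^2}/(q;q)_n$ with $0<x<1$. These are the terms of Ramanujan's entire function, familiar from the theory of Stieltjes-Wigert polynomials. The resulting double series converges absolutely, and in the limit

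$$xS'(x)+\beta S(x)\ge0,\qquad S(x)=\sum_{n,j\ge0}\frac{(-x)^{n+j}q^{(n-j)^2/2}}{(q;q)_n(q;q)_j}.$$

By the first identity in (4.2),

$$\sum_{j\ge0}\frac{(-x)^jq^{(n-j)^2/2}}{(q;q)_j}=q^{n^2/2}(xq^{1/2-n};q)_\infty=(-x)^n(q^{1/2}/x;q)_n\,(xq^{1/2};q)_\infty.$$

The second identity then gives $S(x)=(xq^{1/2};q)_\infty^2/(x^2;q)_\infty>0$. Therefore,

$$\beta\ge-\frac{xS'(x)}{S(x)}=2\sum_{j\ge0}\Big(\frac{xq^{j+1/2}}{1-xq^{j+1/2}}-\frac{x^2q^j}{1-x^2q^j}\Big).$$

Setting $x=q^{k+1/2}$ proves the first inequality in (4.3).

Since $1/(e^t-1)\ge1/t-1/2$ for $t>0$, and $\sum_{j=k+1}^{2k}1/j\ge\ln2-1/(4k)$, the $k$th sum in (4.3) is at least $\sigma^2\ln4-\sigma^2/(2k)-k$. The choice $k=\lceil\sigma/\sqrt2\rceil$ proves the second inequality.

For $\sigma\ge1$, the choice $k=1$ gives $\beta\ge2\sigma^2/(e^2-1)>0.3\sigma^2$. The upper bounds follow from Theorem 3.1. □

The next corollary expresses the cost of exactness in terms of noise level and information.

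**Corollary 4.1.** *Let $\sigma\ge1$ and $z\ge0$.*

*(i) The infimum, over admissible pairs, of the standard deviation of the unbiased estimator $(Y-b)/\eta$ lies between $\sqrt z+\sigma/2$ and $\sqrt z+2\sqrt5(\sigma+2)$.*

*(ii) For $\eta=1/2$ and $b=5(\sigma+2)^2$, the Fisher informations about $z$ satisfy*

$$I_f(z)\le\big(2+4b(e^{1/\sigma^2}-1)\big)I_Y(z).$$

*The factor is bounded for $\sigma\ge1$ and tends to $22$ as $\sigma\to\infty$.*

*Proof.* (i) The variance equals $(z+\beta)/\eta+\beta/(1-\eta)$. For fixed $\beta$, its minimum over $\eta$ is $(\sqrt{z+\beta}+\sqrt\beta)^2$. Now apply Theorem 3.1 and (4.4).

(ii) By (2.2), $\partial_zh_z(f)=h_z(f-1)-h_z(f)$. Thus $I_f(z)$ is the $\chi^2$-divergence of the law of $1+N+\sigma Z$ from that of $N+\sigma Z$. Removing either independent summand cannot decrease this divergence, so $I_f(z)\le\min\{1/z,\,e^{1/\sigma^2}-1\}$. The claim follows from $1/I_Y(z)=2z+4b$. □

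The raw datum has standard deviation $\sqrt{z+\sigma^2}$. For $\sigma\ge1$ and $z\gg\sigma^2$, the least relative increase in noise caused by an exact transformation is therefore of order $\sigma/\sqrt z$.

### 4.3. Small read noise

For small $\sigma$, a much smaller background suffices. Suppose that a photon is declared present when $f>\gamma$, where $0<\gamma<1$. This test detects a single photon with probability $\Phi((1-\gamma)/\sigma)$, and its false alarm probability is $\Phi(-\gamma/\sigma)$. To first order, these two numbers describe the admissible pairs.

**Theorem 4.3.** *Fix $0<\gamma<1$, and let $\eta=\Phi((1-\gamma)/\sigma)$ and $b_0=\Phi(-\gamma/\sigma)$. For all sufficiently small $\sigma$, depending on $\gamma$,*

$$b_0\le b_*(\sigma,\eta)\le(1+2\sigma)\,b_0.$$

*Proof.* Let $(\eta,b)$ be admissible. By (4.1), the test $\{Y\ge1\}$ of $N=0$ against $N=1$ has size $1-e^{-b}\le b$ and power at least $\eta$. The likelihood ratio test $\{f>\gamma\}$ has size $b_0$ and power $\eta$. The Neyman-Pearson lemma gives $b\ge b_0$.

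For the upper bound, let $b=(1+2\sigma)b_0$ and $\varepsilon=1-\eta$, so that $\beta=a\varepsilon$. By Lemma 3.1, it suffices to construct $M$ such that $M-N$ is independent of $N$ and has the law $W(j)=P(A-D=j)$. Below, $c>0$ depends only on $\gamma$ and may change from line to line.

As $\sigma\to0$, we have $2\sigma^2\ln(1/a)\to\gamma^2$ and $2\sigma^2\ln(1/\varepsilon)\to(1-\gamma)^2$. Hence, for small $\sigma$,

$$e^{-1/(2\sigma^2)}\le\beta\le\min\{a,\varepsilon\},\qquad\max\{a,\varepsilon\}\le e^{-c/\sigma^2}.\tag{4.5}$$

Summing over $D$ shows that $e^{-a}V\le W\le V$, where

$$V(j)=\eta\varepsilon^{-j}\quad(j\le0),\qquad V(j)=\eta a^j/j!\quad(j\ge0).$$

*First, we consider ordinary rounding.* Let $M_0=\lceil f-\gamma+\sigma^3\rceil$, and let $R$ be the law of $M_0-N$. By the Mills ratio asymptotics,

$$P(M_0-N\ge1)=b_0\big(1+\gamma\sigma+o(\sigma)\big),\qquad P(M_0-N\le-1)=\varepsilon\big(1-(1-\gamma)\sigma+o(\sigma)\big).$$

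Thus $R(\pm1)\le(1-c\sigma)W(\pm1)$. For $j\ge2$, the inequality $\Phi(-s-t)\le\Phi(-s)e^{-t^2/2}$, valid for $s,t\ge0$, gives

$$\frac{R(j)}{W(j)}\le4\,j!\,a^{1-j}e^{-(j-1)^2/(2\sigma^2)},\qquad\frac{R(-j)}{W(-j)}\le4\,\varepsilon^{1-j}e^{-(j-1)^2/(2\sigma^2)}.$$

Both bounds tend to zero uniformly in $j$, because $0<\gamma<1$. Therefore,

$$\Delta_j:=1-R(j)/W(j)\in[c\sigma,1],\qquad j\ne0.\tag{4.6}$$

*Second, we introduce corrections that fill these deficits.* Put $L_j=\ln(1/\varepsilon)$ for $j<0$ and $L_j=\ln(a/j)$ for $j>0$. Independently of $f$, select the index $j\ne0$ with probability $\pi_j$, and no index with the remaining probability. If $j$ is selected and $f+\sigma^2L_j$ lies within $1/4$ of an integer $I$, set $M=I+j$. In all other cases, set $M=M_0$.

This rule commutes with integer shifts of $f$, so $M-N$ is independent of $N$. Its law is $R+\sum_j\pi_j(B_j-R_j)$, where $0\le R_j\le R$ and

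$$B_j(j+d)=\int_{-1/4}^{1/4}\varphi_\sigma(d+t-\sigma^2L_j)\,dt,\qquad d\in\mathbb Z.$$

Expanding the square in the exponent gives

$$B_j(j)\ge\tfrac12e^{-\sigma^2L_j^2/2},\qquad B_j(j+d)\le B_j(j)\,e^{L_jd-d^2/(4\sigma^2)}.\tag{4.7}$$

For $j,d\ne0$, the ratio $V(j+d)/(V(j)e^{L_jd})$ equals

$$
\begin{cases}
1,&j<0,\ j+d\le0,\\
\beta^{j+d}/(j+d)!,&j<0<j+d,\\
j^d\,j!/(j+d)!,&j>0,\ j+d\ge0,\\
\beta^{|j+d|}\,j^d\,j!,&j>0>j+d.
\end{cases}
$$

In each case, it is at least $\beta^{|d|-1}e^{-d^2}$. Let $\omega_j=W(j)/B_j(j)$. Using $|d|-1\le d^2/4$, (4.5) and (4.7), we obtain

$$\frac{\omega_jB_j(j+d)}{W(j+d)}\le2\exp\Big(d^2-\frac{d^2}{8\sigma^2}\Big),\qquad d\ne0.\tag{4.8}$$

The same estimates give $\omega_j\le2\varepsilon^{|j|-1/4}$ for $j<0$, and $\omega_j\le2a^{j-1/2}e^{(\ln j)^2}/j!$ for $j>0$. Hence $\sum_j\omega_j\le e^{-c/\sigma^2}$.

*Finally, we solve for the probabilities.* Write $\pi_j=\omega_jt_j$. The law of $M-N$ agrees with $W$ at every $k\ne0$ if and only if

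$$\sum_{j\ne0}\frac{\omega_j\big(B_j(k)-R_j(k)\big)}{W(k)}\,t_j=\Delta_k,\qquad k\ne0.$$

By (4.8) and $R_j(k)\le R(k)\le W(k)$, the matrix of this system differs from the identity by at most $e^{-c/\sigma^2}$ in the operator norm of $\ell^\infty(\mathbb Z\setminus\{0\})$. The Neumann series gives a solution with $\|t-\Delta\|_\infty\le2e^{-c/\sigma^2}$.

By (4.6), $0\le t_j\le2$ for small $\sigma$. Thus $\pi_j\ge0$ and $\sum_j\pi_j\le1$, so the rule is well defined. The two laws also agree at $k=0$, since both have total mass one. □

For example, $\gamma=1/2$ gives an exact transformation in which the fraction of lost photons and the background are both $\exp(-(1+o(1))/(8\sigma^2))$.

## 5. Conclusions

We have shown that mixed Poisson-Gaussian data with known gain and read noise can be transformed exactly into Poisson data with a known background, at every intensity and for every image size. The transformation consists of a dither, a rounding and a binomial draw. No informative Gaussian model can be reached exactly, and both a loss of photons and a positive background are necessary. We determined the least background up to an absolute constant for $\sigma\ge1$, and to first order in the small-noise regime of Theorem 4.3.

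The sharp constant for large $\sigma$ remains open; our bounds place it between $\ln4$ and $5$. The results concern the unquantized model (2.1), and we report no numerical experiments. Since exactness costs information, we do not claim that the transformation improves the PSNR of existing methods.
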